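\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\An}{\mathrm{An}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\bi}{\leftrightarrow}

\title{One-Way Separation: Causal Direction and Hidden Confounding in Generic Dempster--Shafer Belief Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence tests recover a causal network only up to Markov equivalence. K\l opotek proposed extending this method to hidden variables and to Dempster--Shafer belief functions. We treat both extensions together. The network is acyclic, its frames are finite, and its conditionals have nonnegative masses. Any variables may be hidden, and the belief function of the observed ones is known exactly.

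We introduce an asymmetric companion of d-separation, called one-way separation. For almost all parameters it holds exactly when a conditional belief function with nonnegative masses exists, and exactly when Dempster's rule and the geometric rule of conditioning agree. Whenever it holds, conditioning gives the effect of an intervention.

Again for almost all parameters, the agreement and independence tests recover the inducing path graph with every edge oriented, and this graph in turn determines the outcomes of all these tests. Fewer than $n^2$ tests decide whether $n$ observed variables have hidden common causes and, if they have none, recover their dag. An arid latent projection, for example an ancestral one, is identified as the least arid graph that can generate the observed belief function.
\end{abstract}

\section{Introduction}

To predict the result of an action, we must know which of two associated variables is the cause and whether a third variable drives both. A probability distribution alone need not settle either question. The structures $a\to b$, $a\gets b$ and $a\gets h\to b$, with $h$ hidden, can each produce every distribution of $a$ and $b$.

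How much of a causal structure can then be learned without experiments? Spirtes, Glymour and Scheines (SGS) conjectured that tests of adjacency and of head-to-head meetings extract everything that independence reveals about a directed acyclic graph (dag). This follows from a theorem of Verma and Pearl \cite{VP}. The output is a partially oriented graph. With hidden variables it is a partially oriented inducing path graph or ancestral graph \cite{SGS,Zhang}.

K\l opotek \cite{K20} sought to read independence directly from the recovered graph, without orienting any edge arbitrarily. He closed with two further tasks. The first is to do the same with hidden variables, keeping all the information inside the graph. The second is to carry the method over to belief functions. His own work on belief functions \cite{K17,K18} allows conditionals with negative masses and again arrives at partially oriented graphs.

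If a network is to describe how evidence is generated, its conditionals must have nonnegative masses \cite{CDM,JKS22}. A given joint belief function may have no such conditionals \cite{K18,JKS23}, and different rules of conditioning may give different answers \cite{GM}. Both facts are usually regarded as defects of the theory. We show that they carry causal information which probabilities lack. For almost all parameters of a finite network with arbitrary hidden variables, we prove the following.

\begin{itemize}
\item A graphical criterion, one-way separation, says exactly when a conditional exists and when the two classical rules of conditioning agree (Theorem \ref{complete}). Whether a set of pre-treatment covariates removes all confounding can thus be decided without knowing the graph (Corollary \ref{backdoor}).
\item The agreement and independence tests carry exactly the same information as the \emph{fully oriented} inducing path graph (Theorem \ref{main}). Their outcomes can be read from this graph alone (Theorem \ref{read}).
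\item Causal sufficiency is testable, and under it the dag itself is recovered (Theorem \ref{alg}).
\item The whole observed belief function determines which variables are directly causally dependent. It also identifies the latent projection within the class of arid graphs (Theorems \ref{adj} and \ref{arid}).
\end{itemize}

\section{A review of belief networks, d-separation and inducing paths}

Every variable $w$ has a finite frame $\Theta_w$ containing the values $0$ and $1$. For a set $U$ of variables, $\Theta_U$ is the product of their frames. We write $x_U$ and $E_U$ for the projections of a point $x$ and of a set $E$. The \emph{bit} $[x_w]$ is $0$ if $x_w=0$, and $1$ otherwise.

\begin{df}[see \cite{Shafer}]
A \emph{belief function} on $\Theta_U$ is the law of a nonempty random set $T\subseteq\Theta_U$. It is described by any of the functions
\begin{align*}
m(E)&=P(T=E), & \Bel(E)&=P(T\subseteq E),\\
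Q(E)&=P(E\subseteq T), & \Pl(E)&=P(T\cap E\neq\emptyset).
\end{align*}
\end{df}

The map $m\mapsto Q$ extends to a linear bijection of the real functions on nonempty sets. Its inverse is M\"obius inversion. Marginalization projects $T$. Dempster's rule of combination intersects independent random sets and conditions on the intersection being nonempty.

\begin{df}
A \emph{mechanism} from $A$ to $B$ is a map $F$ that assigns a nonempty set $F(u)\subseteq\Theta_B$ to each $u\in\Theta_A$. It is \emph{vacuous} if $F(u)=\Theta_B$ for all $u$. A \emph{belief network} consists of a dag $D$ and independent random mechanisms $F_w$, one for each node $w$, from the parents $\pa(w)$ to $w$. The \emph{constraint of $w$} is $x_w\in F_w(x_{\pa(w)})$. The random set of solutions of all the constraints is denoted by $S$.
\end{df}

The law of a random mechanism is a conditional belief function in the sense of \cite{CDM,JKS22}: its masses are nonnegative and its marginal on $A$ is vacuous. The law of $S$ is the Dempster combination of these conditionals. Single-valued mechanisms give Bayesian networks.

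Let $\An(U)$ be the set of ancestors of $U$, including $U$. An assignment satisfying the constraints of $\An(U)$ always extends to a solution, since the other values can be chosen in topological order. We use this fact freely.

A set $V$ of nodes is \emph{observed}, and the rest are \emph{hidden}. The \emph{observed belief function} is the law of $S_V$. The laws of the mechanisms form the \emph{parameter} $\theta$, which ranges over a product of simplices. ``Almost all'' refers to Lebesgue measure on this product, with the dag and the frames fixed. Every probability is a polynomial in $\theta$. A polynomial that is nonzero at one parameter, even a boundary one, is nonzero almost everywhere.

\begin{df}
A \emph{walk} is a sequence of consecutive edges in which nodes and edges may repeat. An interior occurrence of a node is \emph{head-to-head} if both neighbouring edges have an arrowhead there. The walk is \emph{active given $Z$} if its head-to-head occurrences lie in $Z$ and its other interior occurrences lie outside $Z$. For disjoint $A,B,C$, the set $C$ \emph{d-separates} $A$ from $B$ if no walk from $A$ to $B$ is active given $C$.
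\end{df}

This is equivalent to Pearl's definition \cite{Shachter}. Cutting a walk in $D$ at its head-to-head occurrences splits it into \emph{pieces} of the form $s\gets\cdots\gets h\to\cdots\to t$, where either side may be empty.

One cannot restrict attention to the minimal trails of \cite{K20}, on which nodes two steps apart are nonadjacent. In the dag with arrows $a\to c\gets e$, $c\to b$ and $e\to b$, the trail $a\to c\gets e\to b$ is active given $c$, but no minimal trail from $a$ to $b$ is. The equivalence of p-d-separation and d-separation stated there therefore needs amending, and we do not use it.

\begin{df}[\cite{VP,SGS}]
Let $U\subseteq V$. The \emph{latent projection} $G_U$ has the following edges between distinct $a,b\in U$. It has $a\to b$ if $D$ has a directed path from $a$ to $b$ with no interior node in $U$. It has $a\bi b$ if $D$ has a walk $a\gets\cdots\gets h\to\cdots\to b$ with arrowheads at both ends and no interior node in $U$. The \emph{districts} of a graph are the connected components of its bidirected edges.

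Let $\Delta(b)$ be the district of $b$ in the subgraph of $G_U$ induced by $\An(b)\cap U$. The \emph{inducing path graph} $\Gamma_U$ has $a\bi b$ if bidirected edges of $G_U$ connect $a$ to $b$ within $\An(\{a,b\})$. Failing that, it has $a\to b$ if $G_U$ has an arrow from $a$ into $\Delta(b)$. We put $G=G_V$ and $\Gamma=\Gamma_V$.
\end{df}

A pair of nodes of $G_U$ may carry both an arrow and a bidirected edge. This is called a \emph{bow}. In $\Gamma_U$ an arrow $a\to b$ implies $a\in\An(b)$, so each pair carries at most one edge. The graphs $G_U$ and $\Gamma_U$ have the same districts. The set $V$ is \emph{causally sufficient} if $G$ has no bidirected edge, and in that case $\Gamma=G$.

\begin{thm}[\cite{VP}, {\cite[Chapter 6]{SGS}}]\label{vp}
Distinct nodes $a,b\in U$ are adjacent in $\Gamma_U$ if and only if no subset of $U\setminus\{a,b\}$ d-separates them in $D$.
\end{thm}

\section{The SGS question for belief functions}

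From now on $A,B,C$ are disjoint subsets of $V$, with $A$ and $B$ nonempty. For $z\in\Theta_C$ and $u\in\Theta_A$ put
\[
T=\{(x_A,x_B): x\in S,\ x_C=z\},\qquad T(u)=\{y:(u,y)\in T\}.
\]
The law of $T$ given $T\ne\emptyset$ is the result of Dempster's conditioning on $z$. We denote its belief and plausibility by $\Bel_z$ and $\Pl_z$.

There are two classical ways to condition further on $u$. \emph{Dempster's rule} takes the law of $T(u)$ given that $u$ is possible, that is, given $u\in T_A$. The \emph{geometric rule} \cite{SZ} takes its law given that $u$ is certain, that is, given $T_A=\{u\}$.

\begin{df}
Each of the following tests requires its condition for every $z$ with $P(T\neq\emptyset)>0$, under the law of $T$ given $T\ne\emptyset$.
\begin{enumerate}
\item The \emph{independence test} $\Ind(A,B|C)$: we have $T=T_A\times T_B$, and the two factors are independent.
\item The \emph{conditional test} $\Con(A,B|C)$: the set $T$ has the law of $\{(u,y):u\in R,\ y\in F(u)\}$ for some random set $R$ and some random mechanism $F$ independent of $R$.
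\item The \emph{agreement test} $\Agr(A,B|C)$: Dempster's rule and the geometric rule give the same law for every $u$ with $P(T_A=\{u\})>0$.
\end{enumerate}
\end{df}

The second test says that $\Bel_z$ is the combination of its marginal on $A$ with a conditional having nonnegative masses. It implies the third, since both rules then give the law of $F(u)$. The third test needs only lower and upper probabilities. It says that, for every $E\subseteq\Theta_B$,
\[
\frac{\Bel_z(\{u\}\times E)}{\Bel_z(\{u\}\times\Theta_B)}
+\frac{\Pl_z(\{u\}\times(\Theta_B\setminus E))}{\Pl_z(\{u\}\times\Theta_B)}=1 .
\]
A Bayesian network passes every agreement test. A belief network need not.

\begin{ex}\label{basic}
Let $b\to a$ with $F_b=\{0,1\}$, $F_a(0)=\{0\}$ and $F_a(1)=\{\xi\}$, where $\xi\in\{0,1\}$ is a fair coin. In the coordinates $(x_a,x_b)$, the sets $\{00,01\}$ and $\{00,11\}$ each have mass $1/2$. Given $x_a=0$, the plausibility of $x_b=1$ is $1$ by the geometric rule and $1/2$ by Dempster's rule. Hence no network on the dag $a\to b$ generates this belief function.
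\end{ex}

The question of SGS now has three parts. Which property of the dag does the new test express? Which causal structures do the tests distinguish? Can all their outcomes be read from one recoverable graph?

\section{From the question to a theorem}

\begin{df}
A walk from $A$ to $B$ is \emph{spurious} given $C$ if it is active given $A\cup C$ and is not a directed path from $A$ to $B$. The set $C$ \emph{one-way separates} $A$ from $B$ if there is no spurious walk.
\end{df}

A walk active given $A\cup C$ is spurious exactly when it has a head-to-head occurrence or an arrowhead at its first node. If it revisits $A$, the last visit is head-to-head, so the part after that visit is spurious. Thus we may always assume that $A$ is not revisited. Cutting at the last visit also shows that $C$ d-separates $A$ from $B$ exactly when no walk from $A$ to $B$ is active given $A\cup C$.

We begin with soundness. To \emph{intervene} with $u\in\Theta_A$ is to replace each $F_a$, $a\in A$, by the constant $\{u_a\}$.

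\begin{thm}\label{sound}
Let $\theta$ be arbitrary, and suppose that $C$ one-way separates $A$ from $B$. Then $\Con(A,B|C)$ and $\Agr(A,B|C)$ hold. Whenever $P(u\in T_A)>0$, Dempster's conditioning on $(u,z)$ gives the same belief function on $B$ as intervening with $u$ and then conditioning on $z$. If $C$ d-separates $A$ from $B$, then $\Ind(A,B|C)$ holds as well.
\end{thm}

\begin{proof}
Put $Z=A\cup C$, $N=\An(Z)$ and $M=\An(B)\setminus N$. Here ``active'' means active given $Z$. Let $L$ consist of the nodes of $N\setminus Z$ that have an active walk to $B$, possibly of length zero. Let $N_1$ consist of the nodes $v\in N$ whose family $\{v\}\cup\pa(v)$ meets $L$. We claim that every such family lies in $L\cup C$.

Take $w\in L$. Follow a shortest directed path from $w$ to $Z$, return along it, and continue with an active walk from $w$ to $B$. The resulting walk is active, starts with an arrow out of $w$, and has a head-to-head occurrence. It stays active when any neighbour of $w$ is put in front. By hypothesis no active walk with a head-to-head occurrence leads from $A$ to $B$. Hence every neighbour of $w$ in $N$ lies in $L\cup C$.

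It follows that $N_1\subseteq L\cup C$, and that the claim holds for $v\in L$. If $v\in C$ has a parent $w\in L$, then for each parent $p$ of $v$ we may put $p\to v\gets w$ in front of the walk just constructed. Again $p\in L\cup C$. This proves the claim.

A node of $M$ has a directed path to $B$ outside $N$. Its parents therefore lie in $M\cup L\cup Z$. Also $B\subseteq L\cup M$.

Fix $x_C=z$. The constraints of $N_1$ now involve only $x_L$. Let $R_1\subseteq\Theta_L$ be their solution set. The constraints of $N\setminus N_1$ do not involve $x_L$. Let $R$ be the projection of their solution set to $\Theta_A$. Finally, let $F(u)$ be the set of values $x_B$ obtained from some $x_L\in R_1$ by solving the constraints of $M$ with $x_A=u$. Since $N\cup M=\An(Z\cup B)$, we have
\[
T=\{(u,y):u\in R,\ y\in F(u)\}.
\]
The set $R$ is independent of $(R_1,F)$, because they depend on disjoint sets of mechanisms. Moreover, $F(u)$ is nonempty exactly when $R_1$ is. So $T\neq\emptyset$ means that $R\neq\emptyset$ and $R_1\neq\emptyset$. Conditioning on this event preserves the independence and makes $F$ a mechanism. This gives $\Con$, and hence $\Agr$.

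Since $A\cap N_1=\emptyset$, an intervention changes only $R$. The new $R$ is a subset of $\{u\}$, is independent of $(R_1,F)$, and is nonempty whenever the old one contains $u$. Both belief functions in the statement are therefore the law of $F(u)$ given $R_1\ne\emptyset$.

Under d-separation no node of $M$ has a parent in $A$. Then $F(u)$ does not depend on $u$, which gives $\Ind$.
\end{proof}

For completeness we must build networks that fail the tests. The first lemma adapts the parity construction of Geiger and Pearl \cite{GP}. A node \emph{copies} a parent $p$ if its mechanism is $\{[x_p]\}$.

\begin{lem}\label{wire}
Suppose that two nodes $j,b\notin C$ of a dag, possibly equal, are joined by a walk active given $C$. Then there are nonrandom mechanisms such that, over the solutions with $x_C=0$, the pair $([x_j],[x_b])$ takes exactly the values $(0,0)$ and $(1,1)$.
\end{lem}

\begin{proof}
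For $v\in\An(C)$ let $\ell(v)$ be the length of a shortest directed path from $v$ to $C$. Call a walk \emph{open} if its head-to-head occurrences lie in $\An(C)$ and its other interior occurrences lie outside $C$. Its \emph{cost} is its length plus the sum of $\ell$ over its head-to-head occurrences. Let $\pi$ be a cheapest open walk from $j$ to $b$.

No node $v$ occurs twice on $\pi$. Otherwise delete the closed part between two occurrences. The result is clearly open and cheaper, unless $v$ becomes head-to-head although its first occurrence was not. In that case the closed part leaves $v$ along an arrow. By acyclicity it reaches a head-to-head node $v'$ after some $k$ forward steps, and its length exceeds $k$. Then $v\in\An(C)$ and $\ell(v)\le k+\ell(v')$, so the result is again open and cheaper.

For each head-to-head node $v$ of $\pi$, fix a shortest directed path to $C$ and call it the \emph{branch} of $v$. Suppose the branch meets $\pi$ at a node $w$ after $k\geq1$ steps. Replace the part of $\pi$ between $v$ and $w$ by these steps. The new walk is open, since $w$ remains head-to-head if it lies in $C$. It is cheaper, since $k+\ell(w)=\ell(v)$. Similarly, if the branches of distinct $v,v'$ meet at a node $w$ outside $\pi$, then replacing the part between $v$ and $v'$ by $v\to\cdots\to w\gets\cdots\gets v'$ gives a cheaper open walk. Hence the branches are disjoint and meet $\pi$ only at their first nodes.

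A node of $\pi$ that receives no arrow of $\pi$ is made vacuous. A node that receives one such arrow copies the corresponding parent. A head-to-head node takes the sum modulo $2$ of the bits of its two neighbours on $\pi$. Each later node of a branch copies its predecessor, and all remaining nodes are constantly $0$. Then $x_C=0$ holds exactly when all nodes of $\pi$ that are not head-to-head carry the same bit. Both bits are possible.
\end{proof}

Take $z=0$ and $u=0$. For $b\in B$, let $Y$ be the event that $T(0)$ contains a point with $x_b\neq0$. Consider the polynomial
\begin{equation}\label{poly}
f(\theta)=P(Y,\ T_A=\{0\})\,P(0\in T_A)-P(Y)\,P(T_A=\{0\}).
\end{equation}
If $f(\theta)\neq0$, then $P(T_A=\{0\})>0$ and the two rules give $Y$ different probabilities. So $\Agr(A,B|C)$ fails.

\begin{lem}\label{witness}
If there is a spurious walk, then $f$ is not identically zero for some $b\in B$.
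\end{lem}

\begin{proof}
We use a spurious walk from some $a\in A$ to some $b\in B$ that does not revisit $A$. Nodes whose mechanisms are not specified below are constantly $0$. Let $\xi$ be a fair coin.

\emph{Case 1: some such walk begins with $a\gets j$.} Then $j\notin C$, and the rest of the walk lies in $D-A$ and is active given $C$. Use the mechanisms of Lemma \ref{wire} on $D-A$. Let $F_a$ be $\{0\}$ if $x_j=0$, and $\{\xi\}$ otherwise. If $\xi=0$, then $T_A=\{0\}$ and $Y$ occurs. If $\xi=1$, then $T_A$ consists of $0$ and one other point, and $Y$ does not occur. Hence $f=1/4$.

\emph{Case 2: no spurious walk has an arrowhead at its first node.} Then no spurious walk revisits $A$. Choose one with the fewest head-to-head occurrences. It begins with $a=k_0\to k_1\to\cdots\to k_r$, where $k_r\in C$ is its first head-to-head node. Put $K=\{k_1,\dots,k_r\}$, and let the last visit of the walk to $K$ be at $k_i$. Let $F_a=\{0,1\}$, and let each $k_l\in K$ with $l\neq i$ copy $k_{l-1}$.

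Suppose first that the walk continues from this last visit with $k_i\gets j$. Then $j\notin C$, and the rest of the walk lies in $D-A-K$ and is active given $C\setminus K$. Use Lemma \ref{wire} on this dag, and let $k_i$ take the value $\max([x_{k_{i-1}}],[x_j])$.

Otherwise the walk ends at this visit or leaves $k_i$ along an arrow. Then $k_i\notin C$, so $i<r$. The path $k_0\to\cdots\to k_i$ followed by the rest of the walk is active and has fewer head-to-head occurrences. It is therefore a directed path to $b$. Let each of its nodes after $k_i$ copy its predecessor, and let $F_{k_i}=\{[x_{k_{i-1}}],1\}$.

In both situations, finally replace the mechanism of $k_r$ by the constant $0$ when $\xi=1$. If $\xi=0$, then $x_C=0$ is attainable and forces $x_{k_i}=x_a=x_b=0$. Thus $T_A=\{0\}$ and $Y$ does not occur. If $\xi=1$, then $T_A$ has two points and $Y$ occurs. Hence $f=-1/4$.
\end{proof}

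\begin{thm}\label{complete}
For almost all $\theta$, the following hold for all $A,B,C$.
\begin{enumerate}
\item Each of $\Con(A,B|C)$ and $\Agr(A,B|C)$ holds if and only if $C$ one-way separates $A$ from $B$.
\item $\Ind(A,B|C)$ holds if and only if $C$ d-separates $A$ from $B$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{sound} gives the ``if'' parts. Without one-way separation, Lemma \ref{witness} shows that $\Agr$, and hence $\Con$, fails almost everywhere. Without d-separation, Lemma \ref{wire} gives mechanisms for which $T$ is not a product set. These mechanisms have positive probability at every interior parameter, so $\Ind$ fails there. There are only finitely many triples $A,B,C$.
\end{proof}

We call $\theta$ \emph{faithful} if it satisfies both conclusions of Theorem \ref{complete}.

\begin{cor}\label{backdoor}
Let $\theta$ be faithful, and let $C$ contain no descendant of $a$. Then $C$ satisfies Pearl's back-door criterion \cite{Pearl} for the effect of $a$ on $B$ if and only if $\Agr(a,B|C)$ holds.
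\end{cor}

\begin{proof}
If a walk leaves $a$ along an arrow, its first head-to-head node cannot lie in $\{a\}\cup C$. So the spurious walks that do not revisit $a$ are exactly the walks from $a$ to $B$ that are active given $C$ after the arrows out of $a$ are deleted. The back-door criterion says that there are none.
\end{proof}

We turn to reading the tests from a graph on the observed variables. The definitions of active and spurious walks apply to $\Gamma$ as they stand, a bidirected edge having an arrowhead at each end.

\begin{lem}\label{lift}
Let $Z\subseteq U\subseteq V$. For every edge of $\Gamma_U$ there is a walk in $D$ between its ends that is active given $Z$ and has arrowheads at exactly the same ends.
\end{lem}

\begin{proof}
An edge $s\bi t$ comes from a path $s\bi c_1\bi\cdots\bi c_k\bi t$ in $G_U$ with all $c_i\in\An(\{s,t\})$. An edge $s\to t$ comes from a path of the same form whose first edge is an arrow out of $s$, with all $c_i\in\An(t)$. In both cases $k=0$ is allowed. Expand each edge of the path into a walk of $D$ with interior outside $U$. The head-to-head nodes of the result are the $c_i$. Call $c_i$ \emph{bad} if it is not in $\An(Z)$.

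If some bad node is an ancestor of $t$, take the first one and replace the walk after it by a directed path to $t$. If bad head-to-head nodes remain, then the edge is bidirected and they are ancestors of $s$. Take the last one and replace the walk before it by a directed path from it to $s$, traversed backwards. Both new paths avoid $Z$. At each remaining head-to-head node outside $Z$, insert a shortest directed path to $Z$, traversed there and back. The walk is now active, and its end marks are unchanged.
\end{proof}

\begin{thm}\label{read}
For all $A,B,C$, one-way separation holds in $D$ if and only if it holds in $\Gamma$. The same is true of d-separation.
\end{thm}

\begin{proof}
Put $Z=A\cup C$. It suffices to convert walks from $A$ to $B$ that are active given $Z$ from each graph to the other, keeping spurious walks spurious. From $\Gamma$ to $D$, apply Lemma \ref{lift} to every edge.

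For the converse we first make a claim. If $v_0\to\cdots\to v_k$ is a path in $G$, then for some $i$ we have $v_0\in\Delta(v_i)$, and a subsequence of the path is a directed path from $v_i$ to $v_k$ in $\Gamma$. To see this, let $l$ be least with $v_l\in\Delta(v_k)$. If $l=0$, take $i=k$. Otherwise $v_{l-1}$ is an ancestor of $v_k$ outside $\Delta(v_k)$ with an arrow into $\Delta(v_k)$. Then $v_{l-1}\to v_k$ in $\Gamma$, and induction applies to $v_0\to\cdots\to v_{l-1}$.

Now take an active walk in $D$ that does not revisit $A$, and cut it into pieces. A piece that ends where it starts lies between two head-to-head occurrences and may be discarded. Every other piece leads from some $s\in Z$ to some observed $t\neq s$, and its interior avoids $Z$. Its observed nodes form in $G$ a walk
\[
s\gets\cdots\gets p\sim q\to\cdots\to t,
\]
where $\sim$ stands for $=$ or $\bi$. Applying the claim to both directed paths gives nodes $p',q'$ with $p\in\Delta(p')$ and $q\in\Delta(q')$. These nodes are equal or are connected by bidirected edges of $G$ within $\An(\{p',q'\})$. Hence $\Gamma$ contains a walk
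\[
s\gets\cdots\gets p'\sim q'\to\cdots\to t .
\]
It has no head-to-head occurrence. Its interior nodes are interior nodes of the old piece, so they avoid $Z$.

The new walk lacks an arrowhead at $s$ only if $p'=q'=s$. In that case $s$ lies on the path from $q$ to $t$. Since $s\in Z$ and $s\neq t$, the old piece was then directed away from $s$. The same argument applies to $t$ if $t\in Z$. Thus no arrowhead at a node of $Z$ is lost. The new pieces join into an active walk in $\Gamma$, which is spurious if the old one was.
\end{proof}

It remains to recover $\Gamma$ from the tests. We keep the first principle of SGS and add a new one, numbered to follow those of \cite{K20}.

\medskip\noindent
{\bf Principle I:} Distinct nodes $a,b\in U$ are adjacent in $\Gamma_U$ if and only if $\Ind(a,b|C)$ fails for every $C\subseteq U\setminus\{a,b\}$.

\medskip\noindent
{\bf Principle VI:} An edge of $\Gamma_U$ between $a$ and $b$ has no arrowhead at $a$ if and only if there are a set $U'$ with $a\in U'\subseteq U\setminus\{b\}$ and a node $d$ in the district of $a$ in $\Gamma_{U'}$ such that $\Agr(d,b\,|\,U'\setminus\{d\})$ holds.

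\medskip
Principle VI refers only to graphs on smaller sets. Applied to the subsets of $V$ in order of size, the two principles construct every $\Gamma_U$ with no arbitrary choice.

\begin{thm}\label{principles}
Principles I and VI are valid for every faithful $\theta$.
\end{thm}

\begin{proof}
Principle I follows from Theorem \ref{vp}.

Suppose that the edge has an arrowhead at $a$. Take any $U'$ with $a\in U'\subseteq U\setminus\{b\}$ and any $d$ in the district of $a$ in $\Gamma_{U'}$. Lemma \ref{lift} gives a walk in $D$ from $a$ to $b$ that is active given $U'$ and has an arrowhead at $a$. If $d\ne a$, put in front of it the expansion of a bidirected path of $G_{U'}$ from $d$ to $a$. The whole walk is active given $U'$ and has an arrowhead at $d$. It is spurious, so the test fails.

Suppose instead that the edge is $a\to b$. Then $a\in\An(b)$ and $a\notin\Delta(b)$. Order $\An(b)\cap U$ topologically, so that $b$ is last. Let $\Delta$ be the district of $a$ in the subgraph of $G_U$ induced by this set. Let $d$ be the last element of $\Delta$, and let $U'$ be the initial segment ending at $d$. Then $b\notin U'$ and $\An(U')\cap U=U'$. Consequently $G_{U'}$ is the subgraph of $G_U$ induced by $U'$, and $\Delta$ is one of its districts. By Theorem \ref{sound}, it is enough to exclude a spurious walk from $d$ to $b$ given $U'\setminus\{d\}$.

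Suppose there is one. Put $s_0=d$, and let $s_1,\dots,s_k\in U'$ be its head-to-head occurrences. Its first piece is not directed away from $d$, because the walk is spurious and $d$ has no proper descendant in $U'$. So consecutive nodes $s_i,s_{i+1}$ are equal or are joined by a bidirected edge of $G_{U'}$. Hence $s_k\in\Delta$.

The last piece is $s_k\gets\cdots\gets h\to\cdots\to b$, with an arrowhead at $s_k$. Its nodes after $s_k$, up to and including $h$, are ancestors of $U'$ outside $U'$. They are therefore outside $U$. Let $v$ be the first node of $U$ after $h$. Then $v\in\An(b)\setminus U'$ and $s_k\bi v$ in $G_U$. So $v$ belongs to $\Delta$ and comes after $d$, a contradiction.
\end{proof}

This answers the question of the preceding section.

\begin{thm}\label{main}
Consider two belief networks with the same observed variables, arbitrary hidden variables and faithful parameters. They pass the same independence and agreement tests if and only if their inducing path graphs are equal.
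\end{thm}

\begin{proof}
By Theorem \ref{principles} and induction on $|U|$, the outcomes determine every $\Gamma_U$. By Theorem \ref{read} and faithfulness, $\Gamma$ determines the outcomes.
\end{proof}

The general construction uses exponentially many tests. Far fewer are needed to decide causal sufficiency and to recover a causally sufficient structure. Let $n=|V|$.

\medskip\noindent
{\bf Ordering algorithm:}
\begin{enumerate}
\item Start with an empty list $C$. While at least two observed nodes lie outside $C$, find one such node $a$ that passes $\Agr(a,\,V\setminus(C\cup\{a\})\,|\,C)$ and append it to $C$. If there is none, report a hidden common cause and stop.
\item Append the remaining node, obtaining a list $v_1,\dots,v_n$.
\item For $i<j$, draw $v_i\to v_j$ if $\Ind(v_i,v_j\,|\,\{v_1,\dots,v_{j-1}\}\setminus\{v_i\})$ fails.
\end{enumerate}

\begin{thm}\label{alg}
For faithful $\theta$, the algorithm reports a hidden common cause if and only if $V$ is not causally sufficient. Otherwise it returns $G$. It uses fewer than $n^2$ tests.
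\end{thm}

\begin{proof}
If $a$ passes, then every edge of $G$ with an arrowhead at $a$ has its other end in $C$, since any other such edge expands to a spurious walk. So if step 1 is completed, $G$ has no bidirected edge and the list is a topological order.

Conversely, let $G$ have no bidirected edge, so that $\Gamma=G$. By the first observation, $C$ always contains the parents of its members. Choose $a\notin C$ whose parents all lie in $C$. On a spurious walk in $G$, the edge following the last visit to $C\cup\{a\}$ would point into this set from outside. No such edge exists, so $a$ passes by Theorem \ref{read}.

Step 3 is correct because, in a topologically ordered dag, $v_i$ is a parent of $v_j$ exactly when the other predecessors of $v_j$ do not d-separate the two. The number of tests is at most $(n+\cdots+2)+\binom n2=n^2-1$.
\end{proof}

Conditionals are often built by Smets' conditional embedding \cite{Smets}, which makes the sets $F_w(x_{\pa(w)})$ independent for different parent values. The conclusions of Theorems \ref{principles} and \ref{alg} hold for almost all parameters of this smaller model too, parametrized by the laws of these sets. Indeed, the failures of tests used in their proofs come only from Lemma \ref{wire} and from Case 1 of Lemma \ref{witness}. In Case 1, use a separate coin for each parent value. The event $T_A=\{0\}$ still has positive probability and implies $Y$. We always have $0\in T_A$, and $Y$ fails when all the coins show $1$. So again $f>0$.

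\section{From the inducing path graph to the latent projection}

An edge of $\Gamma$ need not be an edge of $G$. The whole belief function, however, says more than the tests do. Let $e_{ab}\in\Theta_V$ equal $1$ at $a$ and $b$ and $0$ elsewhere, and let $m$ be the observed mass function.

\medskip\noindent
{\bf Principle VII:} Distinct nodes $a,b$ are adjacent in $G$ if and only if $m(\{0,e_{ab}\})>0$.

\medskip
For $J\subseteq V$, let $H(J)$ be the set of hidden nodes having a directed path to $J$ with hidden interior. The constraints of $J\cup H(J)$ involve only these nodes and the parents of $J$ in $G$. For $a\ne b$, the sets $H(a)$ and $H(b)$ meet exactly when $a\bi b$ in $G$. The next lemma borrows from \cite{Evans} the device of holding all other variables constant.

\begin{lem}\label{pair}
Suppose that $G$ has neither $b\to a$ nor $a\bi b$. Then there are a random set $R\subseteq\Theta_a$ and an independent random mechanism $F$ from $a$ to $b$ such that
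\[
S_{\{a,b\}}=\{(u,y):u\in R,\ y\in F(u)\}
\]
whenever all solutions vanish on $V\setminus\{a,b\}$. If $a$ and $b$ are not adjacent, then $F(u)$ does not depend on $u$.
\end{lem}

\begin{proof}
Set the other observed variables to $0$. Let $R$ be the set of values of $a$ allowed by the constraints of $\{a\}\cup H(a)$. Let $F(u)$ be the set of values of $b$ allowed by the constraints of $\{b\}\cup H(b)$ when $x_a=u$. These two sets of nodes are disjoint, which gives independence. The last assertion and the inclusion $\subseteq$ are clear.

For the other inclusion, take $u\in R$ and $y\in F(u)$, with witnessing values on $H(a)$ and $H(b)$. Go through $D$ in topological order. Give these nodes their prescribed values and every other node any permitted value. Inductively, the partial assignment satisfies its constraints. It therefore extends to a solution, and so vanishes on the nodes of $V\setminus\{a,b\}$ assigned so far. Hence the next prescribed value is permitted.
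\end{proof}

\begin{thm}\label{adj}
Principle VII is valid at every interior parameter. Its ``if'' part is valid at every parameter.
\end{thm}

\begin{proof}
If $a$ and $b$ are not adjacent, Lemma \ref{pair} excludes $S_V=\{0,e_{ab}\}$, since $\{00,11\}$ is not a product. If they are adjacent, take a path of $D$ that witnesses the edge. Give its source the mechanism $\{0,1\}$, copy along its arrows, and make all other nodes $0$. These mechanisms produce $\{0,e_{ab}\}$, and they have positive probability at an interior parameter.
\end{proof}

For latent projections on the same nodes, write $G\preceq G'$ if every arrowhead of $G$ is present in $G'$. This means that whenever $G$ has $b\to a$ or $a\bi b$, the graph $G'$ also has one of these two edges. On graphs without bows, $\preceq$ is a partial order.

\begin{df}[\cite{SER}]
Given a node $b$, start with $J=V$. Alternately replace $J$ by the set of ancestors of $b$ and by the district of $b$, each taken in the subgraph induced by the current $J$. The graph is \emph{arid} if this process reaches $\{b\}$ for every $b$.
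\end{df}

Arid graphs have no bows. They include all dags and, more generally, all ancestral graphs, in which no bidirected edge joins a node to one of its ancestors.

\begin{thm}\label{arid}
Fix a dag $D$ with its frames and its latent projection $G$. Below, $D'$ is any dag with the same observed variables and observed frames, with arbitrary hidden variables, and with latent projection $G'$.
\begin{enumerate}
\item If $D'$ generates every observed belief function that $D$ generates, then $G\preceq G'$. Hence dags with different bow-free latent projections never generate the same set of observed belief functions.
\item For almost all parameters of $D$, every $D'$ that has arid $G'$ and generates the observed belief function, at any parameter of its own, satisfies $G\preceq G'$. If $G$ is arid, it is therefore the least such graph.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $G$ has $b\to a$ or $a\bi b$, and that $G'$ has neither. Take a path of $D$ witnessing this edge, and let $a\gets j$ be its first arrow. Give the source of the path the mechanism $\{0,1\}$ and copy along the other arrows. Let $F_a$ be $\{0\}$ if $x_j=0$, and $\{\xi\}$ otherwise. The pair $(a,b)$ then has the belief function of Example \ref{basic}.

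For part 1, make all nodes off the path constantly $0$. If $D'$ generated the result, Lemma \ref{pair} would give $\Con(a,b|\emptyset)$. This contradicts Example \ref{basic}.

For part 2, make all nodes off the path vacuous instead. Also replace each of $F_a,F_b$ independently by the vacuous mechanism with a small probability $\varepsilon>0$. Call this parameter $\theta^*$. The observed random set is $T\times\Theta_{V\setminus\{a,b\}}$ for a random $T\subseteq\Theta_{\{a,b\}}$, and its function $Q^*$ is strictly positive. By continuity,
\begin{equation}\label{differ}
P(Y\mid T_a=\{0\})\neq P(Y\mid 0\in T_a),
\end{equation}
where $Y$ is the event that the set has a point with $x_a=0$ and $x_b\neq0$.

We may restrict attention to interior parameters $\theta$ of $D$. Their observed function $Q$ is strictly positive. By Theorem \ref{adj}, $D'$ cannot generate it unless $a$ and $b$ are adjacent in $G'$. So assume that $a\to b$ in $G'$. We shall find identities that every positive $Q$ generated by $D'$ satisfies and that $Q^*$ violates. The calculation follows the district factorization of Tian and Pearl \cite{TP}.

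Work in a network on $D'$ with positive $Q$. For $J\subseteq V$, let $S^J$ be the set of $x\in\Theta_V$ for which some values on $H(J)$ satisfy the constraints of $J\cup H(J)$. Put $q_J(E)=P(E\subseteq S^J)$. Then $q_V=Q$ and $q_J\geq Q>0$. We need two facts.

First, suppose that $J_1$ and $J_2$ are disjoint and that no bidirected edge joins them. Then $H(J_1)$ and $H(J_2)$ are disjoint. So $S^{J_1\cup J_2}$ is the intersection of the independent sets $S^{J_1}$ and $S^{J_2}$, and $q_{J_1\cup J_2}=q_{J_1}q_{J_2}$.

Second, suppose that $J'\subseteq J$ and that no arrow of $G'$ leads from $J\setminus J'$ to $J'$. Membership in $S^{J'}$ then ignores the coordinates $J\setminus J'$. Moreover, witnessing values for $S^{J'}$ can be completed in topological order to satisfy the remaining constraints of $J\cup H(J)$. So $S^{J'}$ is the cylinder obtained from $S^J$ by freeing the coordinates $J\setminus J'$. Hence $q_{J'}=\Lambda_{J\setminus J'}q_J$. Here $\Lambda_X$ is the linear operator that applies M\"obius inversion, moves the mass of each set to its cylinder along $X$, and transforms back.

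Let $v_1,\dots,v_k$ list $J$ in a fixed topological order of $G'$, and put $J_i=\{v_1,\dots,v_i\}$. Let $\Delta$ be a district of the subgraph induced by $J$. The first fact gives $q_{J_i}=q_{J_i\cap\Delta}\,q_{J_i\setminus\Delta}$. Telescoping and the second fact now give
\begin{equation}\label{tian}
q_\Delta=\prod_{v_i\in\Delta}\frac{\Lambda_{J\setminus J_i}\,q_J}{\Lambda_{J\setminus J_{i-1}}\,q_J}.
\end{equation}

Run the process in the definition of aridity for $b$. Because $a\to b$, the node $a$ is removed at a district step. Stop after that step, at a set $\Delta$ containing $b$ but not $a$. The second fact and (\ref{tian}) express $q_\Delta$ as $\Phi(Q)$, where the rational map $\Phi$ depends only on $G'$, $a$, $b$ and the observed frames. By the second fact with $J'=\emptyset$, the set $S^\Delta$ always projects onto all of $\Theta_a$. Therefore
\begin{equation}\label{vanish}
\text{the M\"obius inverse of $\Phi(Q)$ vanishes at every $E$ with $E_a\neq\Theta_a$.}
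\end{equation}

Now evaluate $\Phi$ at $Q^*$. Put $Q^*_a(E)=P(E_a\subseteq T_a)$. The function $\Lambda_XQ^*$ equals $Q^*$ if $a,b\notin X$. It equals $Q^*_a$ if $b\in X$ and $a\notin X$, and it equals $1$ if $a,b\in X$. Since $a$ precedes $b$, no other case arises. Each step that keeps $a$ thus returns $Q^*$, and the last step returns $Q^*/Q_a^*$. All divisors are positive.

Suppose that (\ref{vanish}) held at $Q^*$. The M\"obius inverse $\mu$ of $Q^*/Q^*_a$ would be a signed measure on the sets $E$ with $E_a=\Theta_a$. Take the product of the law of $T_a$ with $\mu$, and form its image under $(\alpha,E)\mapsto\{x\in E:x_a\in\alpha\}$. The image is a signed measure on nonempty sets whose $Q$-function is $Q_a^*\cdot(Q^*/Q_a^*)=Q^*$. It is therefore the law of the observed set at $\theta^*$. For every $\alpha$ containing $0$ we obtain
\[
P(Y,\ T_a=\alpha)=P(T_a=\alpha)\,\mu(Y),
\]
which contradicts (\ref{differ}).

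Clearing denominators in a violated identity of (\ref{vanish}) gives a polynomial in $\theta$. It is nonzero at $\theta^*$, and it vanishes at every interior $\theta$ whose observed belief function is generated by a dag with projection $G'$. There are only finitely many triples $(G',a,b)$, so the exceptional parameters form a null set.
\end{proof}

Some restriction on bows is unavoidable. A hidden common cause with frame $\Theta_a\times\Theta_b$ already generates every belief function of $a$ and $b$, so adding the arrow $a\to b$ changes nothing.

\section{Discussion and Conclusions}

For almost all parameters, one-way separation governs the existence of conditionals in the same way that d-separation governs independence. The corresponding tests determine the inducing path graph, and both criteria can be read back from it. No edge is left unoriented, and no list of constraints has to be kept beside the graph. For belief networks with nonnegative conditionals, this accomplishes both tasks set at the end of \cite{K20}. The effect needs both chance and imprecision, since every agreement test is passed if the mechanisms are all single-valued or all nonrandom. Faithful parameters nevertheless lie arbitrarily close to every Bayesian network.

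Several ingredients come from earlier work. The soundness of d-separation for belief functions is known in other formulations \cite{Shenoy,K18}. The polynomial argument for faithfulness is that of Meek \cite{Meek}. As a graphical condition, one-way separation is a relative of the adjustment criterion \cite{SVR}, although it permits $C$ to block directed paths.

The closest identification results we know concern data from many environments. Guo, T\'oth, Sch\"olkopf and Husz\'ar \cite{Guo} identify a dag without hidden variables from exchangeable observations. Karlsson and Krijthe \cite{KK} use such observations to detect hidden confounding between a treatment and an outcome. In both works several observations share the same independently drawn mechanisms, and the points of one random set play a similar role here. The new contributions are the exact criterion for conditionals of belief functions and the description of what is recoverable under arbitrary hidden variables.

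Our results assume finite frames, acyclicity, independent mechanisms and exact knowledge of the observed joint belief function. Such knowledge calls for set-valued records, or for lower and upper probabilities of joint events. An ordinary sample of points does not supply it, and we prove no bounds on sample size. Theorem \ref{alg} counts tests, and a single test may involve all the observed variables. Finally, Theorem \ref{arid} shows that distinct bow-free graphs have distinct models, but it proves almost-everywhere identification only for arid graphs. We leave open whether the latter holds for all bow-free graphs.

\end{document}
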